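# Private Query Answering Beyond Composition for Anisotropic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time differentially private mechanism for adaptively chosen statistical queries that exploits correlations between the queries without knowing them. The Gaussian mechanism needs about $\sqrt T/(\alpha\varepsilon)$ records to answer $T$ queries to error $\alpha$. Suppose, however, that the individuals' vectors of responses turn out to lie within Euclidean distance $\Delta$ of some $k$-dimensional subspace of $\mathbb R^T$. Our mechanism is $(\varepsilon,\delta)$-private on all inputs, and under this condition it is accurate with $n=\tilde O(\Delta/(\alpha\varepsilon)+k^2/(\alpha^2\varepsilon))$ records. The first term is optimal, $T$ enters only through logarithms, and the size of the data universe does not enter at all. Under an incoherence condition, $\tilde O((k+\Delta)/(\alpha\varepsilon))$ records suffice, which is optimal for constant $\alpha$. For incoherent streams that are fixed in advance, we determine the sample complexity in all parameters up to logarithmic factors.

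## 1 Introduction

A sensitive data set is rarely used only once. An analyst, or a training algorithm, asks a query $q_1:\mathcal X\to[-1,1]$, receives an estimate of its average over the records $x_1,\dots,x_n$, chooses $q_2$ in light of the answer, and continues for $T$ rounds. Under differential privacy (DP) [DMNS06], independent Gaussian noise and the composition theorem [DRV10] give error $\alpha$ with $\tilde O(\sqrt T/(\alpha\varepsilon))$ records. For arbitrary queries, the resulting limit of about $n^2$ queries cannot be avoided when the universe $\mathcal X$ is large [BUV14]. Assuming one-way functions, it also applies to all efficient mechanisms [Ull13].

This square root also causes the curse of dimensionality in private mean estimation, where the queries are the $d$ coordinates. Dagan, Jordan, Yang, Zakynthinou and Zhivotovskiy [DJYZZ24] showed that anisotropy can remove it. For subgaussian data with known covariance $\Sigma$, the cost of privacy in Euclidean norm is governed by $\operatorname{tr}(\Sigma^{1/2})$ and not by $d$. They asked what is possible when $\Sigma$ is unknown. Gaucher et al. [GLSUZ26] proved that the dimension then reappears.

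The answers in a long analysis can be highly anisotropic too. The losses of similar models, or the gradients at nearby iterates, are close to being linear combinations of one another. Here the covariance cannot be supplied in advance, because it is not even defined until the analyst has finished. Yet each answer has to be released before the next query is seen.

**Question.** *Can an efficient private mechanism answer adaptively chosen queries at a cost determined by their anisotropy and not by their number, with no prior knowledge of how they are correlated?*

### 1.1 Our contributions

We answer this question affirmatively. Let $Q_t=(q_{t'}(x_j))_{j\le n,\,t'\le t}$ be the *response matrix* after $t$ queries. Its row $v_j$ lists the responses of individual $j$. We say that the matrix has **$k$-width at most $\Delta$** if all its rows lie within Euclidean distance $\Delta$ of one subspace of dimension at most $k$. The $0$-width is the largest row norm, which is at most $\sqrt T$, and this is what the Gaussian mechanism pays for. Below, $\tilde O$ hides powers of $\log(nT/\delta)$, and $k,\Delta\ge1$.

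**Theorem 1.1 (Upper bound, arbitrary data, informal).** *There is a polynomial-time $(\varepsilon,\delta)$-DP mechanism which, with probability $0.99$, answers adaptively chosen queries to error $\alpha$ for as long as the response matrix has $k$-width at most $\Delta$. Its sample complexity is*
$$n=\tilde O\left(\frac{\Delta}{\alpha\varepsilon}+\frac{k^2}{\alpha^2\varepsilon}\right).$$

The subspace is chosen in hindsight and may depend on the data and on the mechanism's answers. The mechanism only evaluates each query on the $n$ records. It need not be told $k$ or $\Delta$, since it can set both to the largest values that $n$ and $\alpha$ allow. Privacy holds whether or not the width condition does. We note three consequences.

- Queries from an unknown $k$-dimensional function space can be answered with $\mathrm{poly}(k,\log T)$ records, for fixed $\alpha,\varepsilon,\delta$.
- Queries that are inner products of unit vectors in an *unknown* feature space, of any dimension, need only $\tilde O(T^{2/5})$ records for constant $\alpha,\varepsilon$ (Corollary 4.5). Thus about $n^{5/2}$ such queries can be answered efficiently.
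- In any gradient method, convex or not, the added Gaussian noise can scale with the width of the per-example gradient histories in place of the square root of the number of steps (Corollary 4.6).

The dependence on $k$ improves when no small group of individuals occupies a direction of its own. Call the response matrix **$(k,\Delta)$-redundant** if for every $j$ there is $a\in\mathbb R^n$ with
$$\|a\|_2^2\le k/n\qquad\text{and}\qquad\Big\|v_j-\sum_l a_lv_l\Big\|_2\le\Delta .$$
Rows within distance $\Delta$ of their mean are $(1,\Delta)$-redundant. Gaussian rows with any covariance $\Sigma$ are $(\tilde O(k),\tilde O(\operatorname{tr}(\Sigma^{1/2})/\sqrt k))$-redundant (Remark 3.7).

**Theorem 1.2 (Upper bound, redundant data, informal).** *For $(k,\Delta)$-redundant response matrices, the sample complexity improves to $\tilde O\big(\frac{k+\Delta}{\alpha\varepsilon}\big)$. If the queries arrive online but are fixed in advance, it is $\tilde O\big(\frac k\varepsilon+\frac{\sqrt k+\Delta}{\alpha\varepsilon}\big)$.*

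**Theorem 1.3 (Lower bounds, informal).** *Even for fixed queries and unbounded running time, the setting of Theorem 1.1 requires $n=\tilde\Omega\big(\frac{k+\Delta}{\alpha\varepsilon}\big)$, and that of Theorem 1.2 requires $n=\tilde\Omega\big(\frac k\varepsilon+\frac{\sqrt k+\Delta}{\alpha\varepsilon}\big)$.*

The dependence on $\Delta$ is therefore optimal throughout. We do not close the gap between $k/\alpha$ and $(k/\alpha)^2$ for arbitrary data.

### 1.2 Techniques

**Calibrating to past noise.** Our mechanism releases a *weighted* average of each query, plus Gaussian noise. The weights are chosen by ridge regression so that they reproduce the mechanism's own earlier noisy answers. Two runs on neighboring data sets that have produced the same transcript are fitting the same numbers. They therefore nearly agree on any query that is well explained by earlier ones.

Their disagreement is governed by the removed individual's residual in the regression of the new query on the old ones. The squared residuals telescope to that individual's *ridge leverage score*. Composition charges an individual for the squared norm of their row, whereas we charge for its leverage.

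**Privacy on all inputs.** An individual whose leverage becomes large must be removed, and the removal must itself be stable. We define a depth of sensitivity one, let weights decrease gradually with it, and privately test that few individuals are affected. The main technical step shows that the calibration weights remain bounded while these hidden removals take place.

**Arbitrary data.** Small width permits many more outliers than the hidden filter can tolerate. When the test fires, we publish a few Gaussian vectors whose covariance is the inverse of the regularized second-moment matrix. These let anyone estimate the leverage of any record, so they define a *public* reweighting, after which we restart.

Two determinant arguments bound the number of restarts and the number of reweighted individuals. Composition over the $\tilde O(k)$ restarts would multiply $\Delta$ by $\sqrt k$. We avoid this by giving each individual one leverage budget for the whole interaction.

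### 1.3 Related work

**Interactive query answering.** The median mechanism [RR10] and private multiplicative weights [HR10] answer exponentially many arbitrary queries. Their sample complexity grows with $\log|\mathcal X|$, and their running time is at least linear in $|\mathcal X|$. Matrix mechanisms [LHRMM10, NTZ13] exploit the structure of a workload given on the whole universe, and Nikolov and Tang [NT26] continue this line for adaptive queries. Our conditions concern only the records at hand. Individual accounting [FZ21] pays for the norm of each row. Feldman and Steinke [FS18] scale noise to each query's variance, under a stability notion weaker than DP. We know of no earlier efficient DP mechanism with a guarantee in terms of the width of an unknown response matrix.

**Sources of the ingredients.** Noise shaped by an unpublished empirical covariance is due to Brown et al. [BGSUZ21]. Our depth, filter and score adapt the nested good subsets of Brown, Hopkins and Smith [BHS23]; see also [KDH23]. Those algorithms are non-interactive and require $n\gtrsim d$. Calibration weights come from survey sampling [DS92]. The link between leverage and the privacy of Gaussian posterior samples appears in [Wan19]. Our reweighting combines the leverage sketch of [SS08] with gradual rescaling in the spirit of [KLSU19]. Determinant bounds on sums of leverage scores appear in [CMP16].

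**Comparison with [DJYZZ24].** That work filters with FriendlyCore [TCKMS22] in a norm built from the known covariance. For unknown covariance it adapts to the coordinate variances, but not to correlations. Asi and Liu [AL24] give a related filter for adaptive queries whose responses concentrate around one point, which corresponds to $k=1$. We replace proximity to other points by approximate linear dependence on them. The lower bound of [GLSUZ26] shows that an unknown $k$-dimensional subspace cannot be exploited when $n\log n\lesssim k$. Theorem 1.2 shows that it can be exploited once $n=\tilde O(k/\varepsilon)$, even online and in the presence of a full-rank remainder.

### 1.4 Organization

Section 2 collects the tools. Section 3 presents the mechanism with general parameters and proves Theorem 1.2. Section 4 proves Theorem 1.1, Section 5 proves the lower bounds, and Section 6 lists open questions.

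## 2 Preliminaries

**Notation.** Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors are entrywise, and $\preceq$ is the positive semidefinite order. For $u\in[0,1]^n$ we write $U=\operatorname{diag}(u)$, and $u^{-B}$ is $u$ with the entries in $B$ set to zero.

### 2.1 Differential privacy

A data set is $X=(x_1,\dots,x_n)\in\mathcal X^n$, and $q(X)=\frac1n\sum_jq(x_j)$. The universe contains a blank record on which every query is zero. Two data sets are *neighbors* if one arises from the other by blanking one record. Replacing a record takes two such steps.

An interactive mechanism is $(\varepsilon,\delta)$-DP if, for every analyst, all neighbors $X,X'$ in either order, and every set $W$ of transcripts,
$$\Pr_X[W]\le e^\varepsilon\Pr_{X'}[W]+\delta .$$
It suffices to consider deterministic analysts. It also suffices to show that, in each of the two runs, the *privacy loss* exceeds $\varepsilon$ with probability at most $\delta$. The privacy loss is the log-likelihood ratio of the transcript against the other run.

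The analyst asks at most $T$ queries and may know $X$. The mechanism may stop. It is **$(\alpha,\beta)$-accurate under a condition** if, with probability $1-\beta$, every query $q_t$ for which $Q_t$ satisfies the condition is answered to within $\alpha$ of $q_t(X)$. Both of our conditions pass from $Q_t$ to its prefixes.

**Lemma 2.1 (AboveThreshold; [DR14, Theorem 3.23], rescaled).** *Consider the test that draws $\zeta\sim\mathrm{Lap}(2/\varepsilon_0)$ and fires at the first $t$ for which $c_t+\mathrm{Lap}(4/\varepsilon_0)$ is at least a fixed threshold plus $\zeta$. If two finite sequences $(c_t)$ differ by at most $\eta$ in each entry, then the probabilities of any outcome differ by a factor of at most $e^{\varepsilon_0\eta}$.*

### 2.2 Ridge regression

Given a matrix $P$ with $n$ rows, a vector $y$ with one entry per column of $P$, a new column $p\in\mathbb R^n$, and weights $u\in[0,1]^n$, put $G=PP^\top$ and
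$$H(u,P)=P(I+P^\top UP)^{-1}P^\top=(I+GU)^{-1}G,\qquad h_j(u,P)=H(u,P)_{jj},$$
$$z=(I+GU)^{-1}(\mathbf 1+Py),\qquad r=(I+GU)^{-1}p,\qquad f=p^\top Uz,\qquad \nu=1+p^\top Ur .$$
The vector $w=Uz$ minimizes $\sum_j(w_j-u_j)^2/u_j+\|P^\top w-y\|^2$, with $w_j=0$ when $u_j=0$. Thus $w$ is $u$ calibrated to the past answers $y$, and $f=\langle w,p\rangle$ is the resulting prediction for the new column.

**Lemma 2.2.**

(a) *If $u'\le u$, then $H(u,P)\preceq H(u',P)\preceq G$. If also $\eta=\sum_l(u_l-u'_l)h_l(u,P)<1$, then $H(u',P)\preceq H(u,P)/(1-\eta)$.*

(b) $h_j(u,P)=\min_{a\in\mathbb R^n}\big\{\|a\|^2+\|P^\top(e_j-U^{1/2}a)\|^2\big\}$.

(c) *Appending $p$ to $P$ and $y_{\rm new}$ to $y$ changes $H$ to $H+rr^\top/\nu$, and $z$ to $z+(y_{\rm new}-f)r/\nu$. We have $1\le\nu\le1+\|p\|^2$, and $\nu\le5$ if $p/2$ is a column of $P$.*

(d) *For any $u,u'$,*
$$z(u')-z(u)=H(u',P)(U-U')z(u),\qquad f(u)-f(u')=r(u')^\top(U-U')z(u).$$

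*Proof.* For (a), let $A=I+P^\top UP$ and define $A'$ likewise. Then $I\preceq A'\preceq A$ and $\operatorname{tr}(A^{-1}(A-A'))=\eta$, so $A'\succeq(1-\eta)A$.

Part (b) is the identity $\min_a\{\|a\|^2+\|v-M^\top a\|^2\}=v^\top(I+M^\top M)^{-1}v$, with $M=U^{1/2}P$ and $v=P^\top e_j$.

For (c), note that $r=p-HUp$. Multiplying the two claimed updates by $I+GU+pp^\top U$ gives $G+pp^\top$ and $\mathbf 1+Py+y_{\rm new}p$, as required. With $\tilde p=U^{1/2}p$ we have $\nu-1=\tilde p^\top(I+U^{1/2}GU^{1/2})^{-1}\tilde p$. This lies in $[0,\|p\|^2]$, and it is at most $4$ if $G\succeq pp^\top/4$.

The first identity in (d) follows from $(I+GU')z(u')=(I+GU)z(u)$. Substituting it into $f(u')=p^\top U'z(u')$ gives the second. ∎

### 2.3 Concentration bounds

We use two standard facts. First, $\Pr[\chi^2_L/L\notin[\frac12,2]]\le2e^{-L/16}$ [LM00]. Second, let $\xi_1,\xi_2,\dots$ be independent standard Gaussians, let each $b_m$ be determined before $\xi_m$ is drawn, and suppose that $\sum b_m^2\le V$ always. The exponential martingale inequality gives
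$$\Pr\Big[\max_M\Big|\sum_{m\le M}b_m\xi_m\Big|>\sqrt{2VL}\Big]\le2e^{-L}.\tag{1}$$

## 3 A self-calibrating Gaussian mechanism

Fix $\varepsilon,\delta,\beta\in(0,1)$ and a sufficiently large absolute constant $C_0$, and set
$$L=\Big\lceil C_0\log\frac{2nT}{\delta\beta}\Big\rceil,\qquad K=\Big\lceil\frac{200L^2}{\varepsilon}\Big\rceil .$$
The mechanism has three free parameters: a radius $\Delta\ge1$, a number of epochs $R\ge1$, and a depth scale $N\ge8RK$. They determine
$$\gamma=\frac{RK}{N}\le\frac18,\qquad\Lambda=200N\Delta^2,\qquad s=\frac{100L}{\varepsilon}\sqrt{\frac RN},\qquad\sigma=\frac sn\sqrt{\frac\Lambda R}=O\Big(\frac{L\Delta}{\varepsilon n}\Big).$$

The *leverage* of individual $j$ at time $t$ is
$$\ell_j^t(u)=h_j(u,Q_t/\sqrt\Lambda)=v_j^\top(\Lambda I+Q_t^\top UQ_t)^{-1}v_j .$$
A weight vector $u$ is *dyadic* if its entries lie in $\{0,2^{-L},\dots,\frac12,1\}$. It is *$D$-deep* at time $t$ if $u_j\ell_j^t(u)\le1/D$ for all $j$.

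The mechanism maintains a public function $\omega:\mathcal X\to\{2^{-L},\dots,\frac12,1\}$, and we write $\omega_j=\omega(x_j)$. The **depth** $D_j\in(1,\infty]$ is the largest $D$ for which some $D$-deep dyadic vector $u^*\le\omega$ has $u^*_j=\omega_j$. The depths determine the hidden weights and the score:
$$u_j=\omega_j\cdot\min\Big\{1,\max\Big\{0,\frac{D_j}N-1\Big\}\Big\},\qquad c=\min_{b\in\mathbb Z_{\ge0}}\Big\{\big|\{j:D_j<3N-b\}\big|+\frac{2Kb}{N}\Big\}.\tag{2}$$

> **Algorithm 1: Self-calibrating Gaussian mechanism**
>
> To *start an epoch* is to empty $P$ and $y$ and to start a fresh test from Lemma 2.1, with threshold $K/2$ and $\varepsilon_0=32L/K$.
>
> Set $\omega\equiv1$ and start an epoch. On each query $q_t$:
>
> 1. Give the score $c$ to the test. If this causes the $R$-th firing, stop. After any earlier firing, set $\omega\gets\mathrm{Reweight}(\omega)$ and start an epoch.
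> 2. Compute $u$ from $Q_t$ and the current $\omega$ by (2).
> 3. For $b=L,L-1,\dots,0$, perform one *step*:
>    - let $p=2^{-b}\sqrt{R/\Lambda}\,(q_t(x_j))_{j\le n}$;
>    - draw $\xi\sim\mathcal N(0,1)$ and let $y_{\rm new}=f(u)+s\xi$;
>    - append $p$ to $P$ and $y_{\rm new}$ to $y$.
> 4. Return $\hat q_t=\sqrt{\Lambda/R}\;y_{\rm new}/n$.
>
> **Reweight**$(\omega_{\rm old})$. Set $\omega\equiv2^{-L}$, perform the following *round* $L$ times, and return $\omega$.
>
> 1. Draw $\theta_1,\dots,\theta_L$ independently from $\mathcal N\big(0,(\Lambda I+\sum_j\omega_jv_jv_j^\top)^{-1}\big)$.
> 2. For $x\in\mathcal X$ define $\hat\ell(x)=\frac1L\sum_{b=1}^L\langle\theta_b,(q_1(x),\dots,q_t(x))\rangle^2$.
> 3. Double $\omega(x)$ wherever $\omega(x)\hat\ell(x)\le\frac1{48N}$ and $2\omega(x)\le\omega_{\rm old}(x)$.

For the analysis, the transcript contains all test outcomes, all $\theta_b$ and all $y_{\rm new}$. It therefore determines the function $\omega$, which never increases from one epoch to the next. A superscript $t$ on $\omega$, $u$ or $D_j$ denotes the value in force when $q_t$ is answered.

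**Theorem 3.1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. For every data set and analyst, the following holds with probability $1-\beta$. At most $RK$ individuals ever have $u_j^t<\omega_j^t$, and every answer satisfies*
$$\big|\hat q_t-q_t(X)-\sigma\xi_t\big|\le\frac1n\sum_{j=1}^n\big(5\gamma+\mathbf 1[u_j^t<1]\big)\,|q_t(x_j)|,\qquad|\xi_t|\le\sqrt{2L},\tag{3}$$
*where $\xi_t$ is the Gaussian drawn in the last step for $q_t$.*

**Computational complexity.** To compute the depths, start from $\bar u=\omega$ and repeatedly lower to the next dyadic value a positive entry that maximizes $\bar u_l\ell_l^t(\bar u)$. Suppose that $u^*\le\bar u$ is dyadic and $D$-deep, while $\bar u_l\ell^t_l(\bar u)>1/D$. Then $u^*_l<\bar u_l$ by Lemma 2.2(a). Hence $u^*$ stays below the iterates until one of them is $D$-deep. So $D_j$ is the largest $D$ for which an iterate with $\bar u_j=\omega_j$ is $D$-deep, and there are $O(nL)$ iterates.

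The function $\omega$ is only ever evaluated on the data, for which it suffices to sample $Q_t\theta_b\sim\mathcal N(0,H(\omega,Q_t/\sqrt\Lambda))$. Everything can be computed from $Q_tQ_t^\top$, $PP^\top$ and $Py$. Each query thus costs $n$ evaluations and $\mathrm{poly}(n,L)$ operations in exact real arithmetic.

### 3.1 Accuracy analysis

The lemmas of this subsection also serve the privacy proof, so we prove them for two runs at once. Fix a deterministic analyst, a data set $X$ and an index $i$, and let $X'$ be $X$ with record $i$ blanked. Given a transcript of either run, we can compute the depths, scores and weights of both data sets. Those of $X'$ carry primes.

A blank row has the same effect on $f$ as a zero weight. We therefore build $P$ and $p$ from $X$ in both runs, and set $u'_i=0$. We call $j$ *active* at $t$ if $D_j^t\ge N$.

**Lemma 3.2.** *Fix $\omega$.*

(a) *Depths do not increase with $t$, and $D_j-1\le D'_j\le D_j$ for $j\ne i$.*

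(b) $|c-c'|\le2K/N+\mathbf 1[D_i<3N]$.

(c) *If $c\le K$, then at most $K$ individuals have $D_j<2N+1$. If $\omega$ is $3N$-deep, then $c=0$ and $u=\omega$.*

*Proof.* Leverages increase with $t$ by Lemma 2.2(c). A vector that is $D$-deep for $X'$ becomes $D$-deep for $X$ when its $i$-th entry is zeroed. Conversely, zeroing the $i$-th entry of a vector that is $D$-deep for $X$ multiplies leverages by at most $D/(D-1)$, by Lemma 2.2(a). The result is $(D-1)$-deep for $X'$. This proves (a).

Note that $D'_i=\infty$. Replacing $b$ by $b+1$ in (2) gives $c'\le c+2K/N$, and keeping the same $b$ gives $c\le c'+\mathbf 1[D_i<3N]$. This proves (b).

If $c\le K$, the minimizer has $b\le N/2$, so at most $K$ depths are below $5N/2$. If $\omega$ is $3N$-deep, all depths are at least $3N$. ∎

It follows that $u$ and $u'$ are nonincreasing within an epoch and vanish on inactive individuals. Moreover, for $j\neq i$,
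$$0\le u_j-u'_j\le\omega_j/N,\qquad\text{and}\qquad u_j=u'_j=\omega_j\ \text{ if }D_j\ge2N+1.\tag{4}$$

Let $\mathcal E_1$ be the event that every Laplace variable has magnitude at most $K/8$, and that every estimate $\hat\ell(x_j)$, $j\in[n]$, is within a factor of two of its conditional mean. Each estimate is distributed as its conditional mean times $\chi^2_L/L$. So in either run $\mathcal E_1$ fails with probability at most $(2T+1)e^{-L}+2nTLe^{-L/16}$.

Call a transcript prefix *regular* if the score of $X$ is at most $K$ each time line 2 of the main loop is reached.

**Lemma 3.3.** *In either run, on $\mathcal E_1$, the transcript is regular. Before and after every round of Reweight, $\omega$ is $12N$-deep for $X$, and in every round $\omega_i\hat\ell(x_i)\le1/(6N)$. In the run on $X$, the test fires only if $\omega$ is not $3N$-deep.*

*Proof.* Let $\bar\ell_j$ be the conditional mean of $\hat\ell(x_j)$. It equals $\ell_j^t(\omega)$ in the run on $X$, and $\ell_j^t(\omega^{-\{i\}})\ge\ell_j^t(\omega)$ in the run on $X'$.

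We claim that $\omega_j\bar\ell_j\le1/(12N)$ throughout Reweight. Initially $\omega_j\bar\ell_j\le2^{-L}T/\Lambda\le1/(12N)$. Weights only grow during Reweight, so $\bar\ell_j$ only decreases. A weight is doubled only when $\omega_j\bar\ell_j\le1/(24N)$. This proves the claim, and with it both statements about Reweight.

After Reweight the score of $X$ is zero. If the test does not fire, the tested score is at most $3K/4$, so $c\le K$ by Lemma 3.2(b). If it fires, the tested score is at least $K/4>0$, and Lemma 3.2(c) gives the last statement. ∎

For a regular prefix, let $B$ consist of $i$ and every $j$ with $D_j^t<2N+1$ at some query of the prefix. Each epoch contributes at most $K$ such $j$, so $|B|\le RK+1\le N/4$. The next lemma gives each individual one budget for all epochs together. Put $\kappa=2R/N$.

**Lemma 3.4.** *In a regular prefix, let $j$ be active at $t$. Let $P_1,P_2,\dots$ be the matrices $P$ of the successive epochs, up to the end of query $t$. Then*
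$$\omega_j^t\sum_mh_j\big((\omega^t)^{-B},P_m\big)\le\kappa .\tag{5}$$
*Moreover, whether $r$ and $\nu$ are computed with the weights $u$ throughout or with $u'$ throughout,*
$$\omega_j^t\sum_{\text{steps up to the end of query }t}r_j^2/\nu\le\kappa .\tag{6}$$

*Proof.* Write $\underline u=(\omega^t)^{-B}$. Some $N$-deep vector $u^*\le\omega^t$ has $u_j^*=\omega_j^t$. Zeroing its entries in $B$ gives a vector below $\underline u$. Lemma 2.2(a), with $\eta\le|B|/N\le1/4$, therefore gives $\omega_j^t\ell_j^t(\underline u)\le4/(3N)$.

Let $a$ attain the minimum in Lemma 2.2(b) for $\ell_j^t(\underline u)$, and use this same $a$ in each of the at most $R$ epochs. Since $\sum_mP_mP_m^\top\preceq\frac{4R}{3\Lambda}Q_tQ_t^\top$,
$$\sum_mh_j(\underline u,P_m)\le R\|a\|^2+\frac{4R}{3\Lambda}\big\|Q_t^\top(e_j-\underline U^{1/2}a)\big\|^2\le\frac{4R}3\,\ell_j^t(\underline u).$$
This proves (5).

For (6), follow $h_j$ through an epoch, evaluated at the current weights and the current $P$. It starts at zero, increases by $r_j^2/\nu$ at each step, and does not decrease when the weights are lowered. By (4), all weights up to query $t$ are at least $\underline u$. Its final value is therefore at most $h_j(\underline u,P_m)$. Summing over epochs gives (6). ∎

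**Lemma 3.5.** *In either run, let $z$ be computed with that run's weights. There is an event $\mathcal E_2$, failing with probability at most $2n(T+1)e^{-L}$, such that on $\mathcal E_1\cap\mathcal E_2$ every active $j$ satisfies, before and after every step,*
$$\sqrt{\omega_j}\,|z_j-1|\le5\gamma,\qquad\text{and hence}\qquad\sqrt{\omega_j}\,|z_j|\le2 .$$

*Proof.* At the start of an epoch $z=\mathbf 1$. Within the epoch $\omega$ is fixed, the active set only shrinks, and $z$ changes in two ways.

First, a step adds $s\xi r_j/\nu$ to $z_j$, by Lemma 2.2(c). Let $M_j$ be the running sum of $\sqrt{\omega_j}\,s\xi r_j/\nu$ over those steps of the epoch at which $j$ is active and the transcript is still regular. The coefficients are determined before $\xi$ is drawn. By (6) and $\nu\ge1$, their squares sum to at most $s^2\kappa$. Let $\mathcal E_2$ be the event that, for all $j$ and at all times,
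$$|M_j|\le s\sqrt{2\kappa L}=\frac{200L^{3/2}R}{\varepsilon N}\le\gamma .$$
Its probability is bounded by (1) and a union bound.

Second, between queries $t-1$ and $t$ the run's weights drop from some $u^-$ to some $u^+$. Only individuals who were active at $t-1$ are affected. For $j,l$ active at $t-1$, inequality (5) at time $t-1$ and positive semidefiniteness give $\sqrt{\omega_j\omega_l}\,|H(u^+,P)_{jl}|\le\kappa$. Assume inductively that the lemma has held so far. By Lemma 2.2(d), $\sqrt{\omega_j}\,z_j$ changes by at most
$$\sum_l\sqrt{\omega_j\omega_l}\,|H(u^+,P)_{jl}|\cdot\frac{u_l^--u_l^+}{\omega_l}\cdot\sqrt{\omega_l}\,|z_l|\le2\kappa\sum_l\frac{u_l^--u_l^+}{\omega_l}.$$
At most $K$ weights change during an epoch, each monotonically within $[0,\omega_l]$. These changes therefore total at most $2\kappa K=4\gamma$. Adding $|M_j|\le\gamma$ completes the induction. ∎

We choose $C_0$ so that $\mathcal E_1$, $\mathcal E_2$ and the bounds $|\xi_t|\le\sqrt{2L}$ hold together except with probability $\min\{\delta,\beta\}/2$.

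*Proof of the accuracy claims in Theorem 3.1.* The answer is $\hat q_t=\frac1n\sum_ju_jz_jq_t(x_j)+\sigma\xi_t$. We have $u_j\le\sqrt{\omega_j}$, and $u_j=0$ for inactive $j$. Lemma 3.5 thus gives $|u_jz_j-u_j|\le5\gamma$ for all $j$, which implies (3). The bound $RK$ follows from regularity and Lemma 3.2. ∎

### 3.2 Privacy analysis

*Proof of the privacy claim in Theorem 3.1.* Consider either run, and work on $\mathcal E_1\cap\mathcal E_2$. The hidden Laplace variables influence the run only through the test outcomes. The density of a transcript therefore factors into the probabilities of each epoch's test outcome, the densities of the $\theta_b$, and the densities of the $y_{\rm new}$. We show that each group contributes at most $\varepsilon/3$ to the privacy loss.

**Tests.** Suppose that $D_i<3N$ at some test of an epoch that ends with Reweight. The same inequality holds at the firing time. The new weights are dyadic, $12N$-deep at that time, and at most the old weights. By the definition of depth, the new $\omega_i$ is strictly smaller than the old one.

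This can happen at most $L$ times. Counting also the final epoch, at most $L+1$ epochs contain a test with $D_i<3N$. By Lemmas 2.1 and 3.2(b), the tests contribute at most
$$\varepsilon_0\Big(L+1+\frac{2RK}N\Big)\le\frac{0.16\,\varepsilon}{L}(L+2)\le\frac\varepsilon3 .$$

**Reweighting.** In a round, the two precision matrices differ by $\omega_iv_iv_i^\top$. Put $h=\omega_i\ell_i^t(\omega)\le1/(12N)$. By the matrix determinant lemma, the loss from one draw is
$$\pm\tfrac12\big(\log(1-h)+\omega_i\langle\theta_b,v_i\rangle^2\big).$$
By Lemma 3.3, a round contributes at most $Lh+\frac L2\omega_i\hat\ell(x_i)\le L/(6N)$. There are at most $RL$ rounds, and $RL^2/(6N)=\gamma L^2/(6K)\le\varepsilon/3$.

**Answers.** At a step, let $g$ be this run's prediction minus the other run's prediction. By Lemma 2.2(d), $g=\pm\sum_j(u_j-u'_j)z_jr_j$, where $z$ uses this run's weights and $r$ uses the other run's. Let $\rho_j=\sqrt{\omega_j}\,|r_j|$ if $j$ is active, and $\rho_j=0$ otherwise. Lemma 3.5 and (4) give
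$$|g|\le2\rho_i+\frac2N\sum_{j\in B\setminus\{i\}}\rho_j .\tag{7}$$

At the first step of a query, $\|p\|^2\le4^{-L}n\le1$. At every later step, $p/2$ is a column of $P$. Hence $\nu\le5$ always.

The weight $\omega_j$ takes at most $L+1$ values. For each value, apply (6) at the last query at which $j$ is active with that weight. This gives $\sum_{\rm steps}\rho_j^2\le5(L+1)\kappa$ for every $j$. Applying the triangle inequality in $\ell_2$ to (7), and using $|B\setminus\{i\}|\le\gamma N$, we obtain
$$\sum_{\rm steps}\frac{g^2}{s^2}\le\frac{4(1+\gamma)^2\cdot5(L+1)\kappa}{s^2}\le\frac{100LR}{Ns^2}=\frac{\varepsilon^2}{100L}=:V .$$

The loss from all steps is $\sum(g\xi/s+g^2/(2s^2))$. Apply (1) to the sum $\sum g\xi/s$, stopped just before $\sum g^2/s^2$ would exceed $V$. On $\mathcal E_1\cap\mathcal E_2$ this stopping never occurs. Except with a further probability $2e^{-L}\le\delta/2$, the loss is at most $\sqrt{2VL}+V/2\le\varepsilon/3$.

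In both runs, the total loss thus exceeds $\varepsilon$ with probability at most $\delta$. ∎

### 3.3 Near-optimal bounds for redundant data

Redundant data need only one epoch.

**Theorem 3.6.** *Let $k,\Delta\ge1$ and $n\ge32kK$. With $R=1$ and $N=n/(4k)$, Algorithm 1 is $(\alpha,\beta)$-accurate under $(k,\Delta)$-redundancy for*
$$\alpha=O\Big(\frac{kL^2+\Delta L^{3/2}}{\varepsilon n}\Big).$$
*If the queries are fixed in advance, one may take $\alpha=O\big((\sqrt k+\Delta)L^{3/2}/(\varepsilon n)\big)$.*

*Proof.* By Lemma 2.2(b), redundancy gives $\ell_j^t(\mathbf 1)\le k/n+\Delta^2/\Lambda\le1/(3N)$. Hence $u=\mathbf 1$, and on $\mathcal E_1$ the test does not fire. The first claim follows from (3), since $\gamma=4kK/n$.

For fixed queries, the values $r$ and $\nu$ are deterministic. So $z-\mathbf 1=\sum s\xi r/\nu$ is a centered Gaussian vector with covariance
$$s^2\sum rr^\top/\nu^2\preceq s^2H(\mathbf 1,P)\preceq s^2I .$$
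The calibration error $\frac1n\sum_j(z_j-1)q_t(x_j)$ therefore has standard deviation at most $s/\sqrt n=200L\sqrt k/(\varepsilon n)$. It is within $\sqrt{2L}$ times this bound for all $t$, except with probability $2Te^{-L}\le\beta/2$. ∎

**Remark 3.7 (Gaussian rows).** Let the rows be independent draws from $\mathcal N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$, and let $k<n$. Let $\Pi$ be the projection of $\mathbb R^n$ onto the span of $\mathbf 1$ and the $k$ vectors of the rows' coordinates along the top eigenvectors of $\Sigma$. Take $a=\Pi e_j$.

By concentration of random projections, $\|a\|^2=O((k+\log(n/\beta))/n)$. Given $\Pi$, the vector $v_j-\sum_la_lv_l$ is a centered Gaussian whose covariance has trace at most $\sum_{m>k}\sigma_m^2\le\operatorname{tr}(\Sigma^{1/2})^2/k$. With probability $1-\beta$, the matrix is therefore
$$\Big(O\big(k+\log\tfrac n\beta\big),\ O\big(\operatorname{tr}(\Sigma^{1/2})\sqrt{\log(n/\beta)/k}\big)\Big)\text{-redundant}.$$

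## 4 Handling arbitrary data

**Theorem 4.1.** *Let $k\ge1$ be an integer, $\Delta\ge1$ and $\alpha\in(0,1)$. With $R=2kL$ and $N=20RK/\alpha$, Algorithm 1 is $(\alpha,\beta)$-accurate under the condition that the $k$-width is at most $\Delta$, provided that*
$$n\ge C\left(\frac{\Delta L^{3/2}}{\alpha\varepsilon}+\frac{k^2L^4}{\alpha^2\varepsilon}\right)$$
*for an absolute constant $C$.*

We must show that few individuals are reweighted and that the mechanism does not stop. Consider the run on $X$, assume $\mathcal E_1$, and fix $t$ such that $Q_t$ has $k$-width at most $\Delta$. For $J\subseteq[n]$, let $Q_J$ consist of the rows of $Q_t$ indexed by $J$.

**Lemma 4.2.** *For every $J\subseteq[n]$ and $\lambda\ge1$, we have $\log\det(I+Q_JQ_J^\top/\lambda)\le kL+|J|\Delta^2/\lambda$.*

*Proof.* The determinant equals $\det(I+Q_J^\top Q_J/\lambda)$. Apply Hadamard's inequality in an orthonormal basis that extends a basis of the approximating subspace. The at most $k$ diagonal entries belonging to the subspace are each at most $1+nT\le e^L$. The other diagonal entries exceed $1$ by a total of at most $|J|\Delta^2/\lambda$. ∎

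The remainder is charged only to the rows in $J$. Both of the following lemmas rely on this.

**Lemma 4.3.** *At most $200kLN$ individuals have been given a weight below $1$ by a call to Reweight up to time $t$.*

*Proof.* Let $J$ be the set of these individuals. Order $J$ by the first round, over all calls, in which each member's weight was not doubled, breaking ties arbitrarily. Let $J_j$ be the set of members after $j$.

Consider the first such round for $j$, at a time $t'\le t$. At its start, $j$ and all of $J_j$ have the same weight $\eta\le1/2$, and they all have $\omega_{\rm old}=1$. So the failure to double means $\eta\hat\ell(x_j)>1/(48N)$. Writing $\mathbf 1_{J_j}$ for the indicator vector, we get
$$\frac1{96N}<\eta\,\ell_j^{t'}(\omega)\le\eta\,\ell_j^{t'}(\eta\mathbf 1_{J_j})\le\ell_j^{t'}(\mathbf 1_{J_j})\le\ell_j^t(\mathbf 1_{J_j}).$$
Insert the rows of $J$ in reverse order and use the matrix determinant lemma:
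$$\log\det(I+Q_J^\top Q_J/\Lambda)=\sum_{j\in J}\log\big(1+\ell_j^t(\mathbf 1_{J_j})\big)\ge\frac{|J|}{100N}.$$
By Lemma 4.2, the left side is at most $kL+|J|/(200N)$. ∎

**Lemma 4.4.** *The test fires fewer than $2kL$ times up to and including time $t$.*

*Proof.* Let the firings occur at $t_1<\dots<t_F\le t$, and put $t_0=0$. Let $\omega^{(m)}$ be the public weights of epoch $m$, and set
$$H_m^-=H(\omega^{(m)},Q_{t_{m-1}}/\sqrt\Lambda),\qquad H_m^+=H(\omega^{(m)},Q_{t_m}/\sqrt\Lambda).$$
Weights decrease and columns accumulate, so Lemma 2.2 gives
$$0=H_1^-\preceq H_1^+\preceq H_2^-\preceq\dots\preceq H_F^+\preceq Q_tQ_t^\top/\Lambda .$$

By Lemma 3.3, $\omega^{(m)}$ is $12N$-deep at time $t_{m-1}$ and not $3N$-deep at time $t_m$. Hence some $j=j_m$ satisfies
$$1+12N(H_m^+)_{jj}>1+\frac4{\omega^{(m)}_j}\ge\frac52\Big(1+\frac1{\omega^{(m)}_j}\Big)\ge\frac52\big(1+12N(H_m^-)_{jj}\big).$$

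Let $J=\{j_1,\dots,j_F\}$, and consider the principal submatrix of $I+12NH$ on $J$ as $H$ runs through the chain. If $0\prec A\preceq A'$ and $A'_{jj}\ge\frac52A_{jj}$, then $A^{-1/2}A'A^{-1/2}$ has all eigenvalues at least $1$ and one at least $\frac52$. So the determinant of the submatrix grows by a factor of at least $\frac52$ in each of the $F$ epochs. Lemma 4.2 with $\lambda=\Lambda/(12N)$ gives $F\log\frac52\le kL+0.06F$, and so $F<2kL$. ∎

*Proof of Theorem 4.1.* By Lemma 4.4, query $t$ is answered. By Theorem 3.1 and Lemma 4.3, its error is at most
$$5\gamma+\frac{RK+200kLN}n+\sigma\sqrt{2L}.$$
The first term equals $\alpha/4$. Since $N=O(kL^3/(\alpha\varepsilon))$, the assumption on $n$ makes each of the other two at most $\alpha/4$. ∎

**Corollary 4.5 (Unknown feature space).** *Suppose that $q_t(x)=\langle a_t,\phi(x)\rangle$, where $a_t$ and $\phi(x)$ lie in the unit ball of a Hilbert space and are not given to the mechanism. Then $T$ adaptively chosen queries can be answered privately, in polynomial time and to error $\alpha$, with $n=\tilde O\big((T^{2/5}\alpha^{-6/5}+\alpha^{-2})/\varepsilon\big)$.*

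*Proof.* The rows are $A\phi(x_j)$ for an operator $A$ with $\|A\|_F^2\le T$. Its $(k+1)$-st singular value, and hence the $k$-width, is at most $\sqrt{T/k}$. Take $k=\lceil(\alpha^2T)^{1/5}\rceil$ in Theorem 4.1. ∎

**Corollary 4.6 (Gradients).** *Let the analyst adaptively choose $M$ maps from $\mathcal X$ to the unit ball of $\mathbb R^d$, and submit their $T=Md$ coordinates as queries. Use the parameters of Theorem 4.1, and assume only that $n\ge Ck^2L^4/(\alpha^2\varepsilon)$. With probability $1-\beta$, while the $k$-width is at most $\Delta$, each vector answer is within Euclidean distance $\alpha$ of the true average plus the mechanism's noise vector, which has law $\mathcal N(0,\sigma^2I_d)$ with $\sigma=O(L\Delta/(\varepsilon n))$.*

*Proof.* Let $E$ be the set of individuals who have had $u_j<1$ so far, so that $|E|\le RK+200kLN$. Bound each indicator in (3) by $\mathbf 1[j\in E]$ and apply the triangle inequality in $\mathbb R^d$. The distance is at most $5\gamma+|E|/n\le\alpha$. ∎

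For comparison, noisy gradient descent analyzed by composition has $\sigma=\tilde\Theta(\sqrt M/(\varepsilon n))$.

## 5 Lower bounds

Our lower bounds follow by padding from the fingerprinting bound, instantiated with Tardos's code.

**Theorem 5.1 ([BUV14, Tar03]).** *There are constants $c_1,C_1>0$ such that the following holds for $m\ge C_1$ and $d\ge C_1m^2\log m$. No algorithm on $m$ records in $\{0,1\}^d$ that is $(1,c_1/m)$-DP under replacement of a record estimates all $d$ coordinate means to within $1/3$, with probability $2/3$, on every input.*

**Theorem 5.2.** *Let $\varepsilon\le1/2$, $\alpha\le1/10$, $n\ge C/(\alpha\varepsilon)$, $\delta\le1/(Cn)$ and $T\ge Cn^2\log n$, for a large constant $C$. Consider an $(\varepsilon,\delta)$-DP mechanism that answers the coordinate queries on $[-1,1]^d$ for every $d\le T$.*

(a) *If it is $(\alpha,1/3)$-accurate under $k$-width at most $\Delta$, then $n=\Omega\big(\frac k{\alpha\varepsilon}+\frac\Delta{\alpha\varepsilon\sqrt{\log n}}\big)$.*

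(b) *If it is $(\alpha,1/3)$-accurate under $(k,\Delta)$-redundancy, then $n=\Omega\big(\frac k\varepsilon+\frac{\sqrt k+\Delta}{\alpha\varepsilon\sqrt{\log n}}\big)$.*

*Proof.* Put $g=\lfloor1/(2\varepsilon)\rfloor$ and $m=\lceil3\alpha n/g\rceil=\Theta(\alpha\varepsilon n)$, so that $3\alpha n\le mg\le n/2$. Let $d$ be the smallest power of two that is at least $C_1m^2\log m$.

Given $m$ records in $\{0,1\}^d$, repeat each $g$ times and fill the remaining positions with fixed padding records. Run the mechanism, subtract the contribution of the padding, and multiply by $n/(mg)$. By group privacy, this algorithm is $(1,2eg\delta)$-DP under replacement, and $2eg\delta\le c_1/m$. Error $\alpha$ becomes error at most $1/3$. By Theorem 5.1, the accuracy condition must therefore fail for some padded data set.

First pad with zeros. Every resulting matrix has rank at most $m$ and rows of norm at most $\sqrt d$. In case (a), this forces $k<m$ and $\Delta<\sqrt d$, which is the claim.

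The same matrices are $(k,\sqrt d)$-redundant, by taking $a=0$. They are also $(n/g,0)$-redundant, by averaging over the copies of a row. In case (b), this forces $\Delta<\sqrt d$ and $n>kg$.

It remains to show that $k<4d$ in case (b). Suppose not. Then $n>4d$, and we pad with $\lfloor n/(2d)\rfloor$ copies of a $d\times d$ Hadamard matrix, followed by zeros. Now $Q^\top Q\succeq(n/4)I$. Each row $v$ equals $Q^\top a$ for $a=Q(Q^\top Q)^{-1}v$, and $\|a\|^2\le4d/n\le k/n$. So every padded data set is $(k,0)$-redundant, a contradiction. ∎

## 6 Conclusion and future work

An efficient private mechanism can exploit anisotropy that is unknown to it and that an adaptive analyst creates during the interaction. At an additive cost polynomial in $k$, the $\sqrt T$ of the composition theorem can be replaced by the distance of the responses from their best $k$-dimensional subspace.

The main open question is the exact size of this additive cost. For arbitrary data it lies between $k/(\alpha\varepsilon)$ and $k^2/(\alpha^2\varepsilon)$, up to logarithms. The extra factor of $k$ in our bound comes from restarts, and we do not know whether an online mechanism can avoid it. For redundant data, it remains open whether adaptive queries admit the bound that we obtain for fixed ones.

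We have not optimized constants or logarithmic factors. Doing so, and measuring the widths of gradient histories in actual training runs, would show whether self-calibration is useful in practice.
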